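\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cmt}{\medskip\noindent{\bf Comment.} }

\title{Limits On Reduced Label Complexity For Tight $\ell_p$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gittens and Magdon-Ismail showed that least squares on $n$ points in $\R^d$ can leave $k$ labels unread at relative error $O(dk^2/n^2)$. Hence a $(1+d/n)$-approximation can save $\Omega(\sqrt n)$ labels, and they asked for $\Omega(n)$. We find how far such savings can go for the loss $\norm{\X\ww-\yy}_p^p$, for every $p\ge2$ and $n\ge\mathrm{poly}(d)$. In expectation, the optimal saving is $\Theta(d\,(n/d^{p/2})^{1/(p-1)})$. So $\Omega(n)$ is possible only at $p=2$, and $\Omega(\sqrt n)$ only for $p\le3$. We determine the saving on each individual matrix to within a constant, and for $p>3$ we get the exact constant for oblivious algorithms on incoherent matrices. With constant success probability and $p>3$, the optimal saving is $\Theta(\sqrt n)$, and no algorithm beats the error $dk^2/n^2$ at that scale.
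\end{abstract}

\section{Introduction}\label{sec:intro}

A regression on $n$ points in $d$ dimensions typically has statistical error of order $d/n$. If labels are expensive, one would like to buy fewer than $n$ of them without adding more error than that. How many can go unbought?

Let $\X\in\R^{n\times d}$ have rows $\xx_1\T,\ldots,\xx_n\T$, let $\yy\in\R^n$ be the labels, and fix $p\ge2$. Write
\[
F(\ww)=\norm{\X\ww-\yy}_p^p,\qquad F_*=F(\ww_*)=\min_\ww F(\ww).
\]
An algorithm knows $\X$, reads labels one at a time, and outputs $\ww$. It may be randomized and adaptive, and may use any inference rule. It \emph{saves $k$ labels} if at least $k$ labels stay hidden on every run. It is \emph{oblivious} if the hidden set is chosen before any label is read. It is a \emph{$(1+\epsilon)$-approximation} if
\begin{equation}\label{eq:approx}
\E[F(\ww)]\le(1+\epsilon)F_*\qquad\text{for all }\yy\in\R^n.
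\end{equation}
Let $K_p(\X,\epsilon)$ be the most labels that a $(1+\epsilon)$-approximation can save. Following \cite{GM}, the case $\epsilon=d/n$ is called \emph{tight}.

\medskip\noindent{\bf Notation.}
The matrix $\X$ has rank $d$ and no zero rows. For $S\subseteq[n]$, $\X_S$ holds the rows in $S$. The positive constants $c,C$, and those in asymptotic notation, depend only on $p$ unless we say otherwise, and may change from line to line. Let $p'=p/(p-1)$ and $\psi(t)=|t|^{p-2}t$, applied entrywise to vectors. The \emph{sensitivity} $s_i$ and the \emph{score} $\lambda_i$ of row $i$ are
\[
s_i=\max_{\vv\ne\zero}\frac{|\xx_i\T\vv|^p}{\norm{\X\vv}_p^p},\qquad\lambda_i=s_i^{1/(p-1)}.
\]
Thus $|\xx_i\T\vv|\le\lambda_i^{1/p'}\norm{\X\vv}_p$. For $p=2$, both equal the leverage score $\ell_i$. A standard consequence of Lewis's theorem is $\sum_is_i\le d^{p/2}$ \cite{Lewis,MMWY}.

The Taylor remainder of the loss is $B(a,t)=|a+t|^p-|a|^p-p\psi(a)t$. Two constants come with it,
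\[
\gamma_p=\min_{a\in\R}B(a,1),\qquad
\kappa_p=\max_{t\ge0}\,(pt-\gamma_pt^p)=(p-1)\gamma_p^{-1/(p-1)}.
\]
For example, $\gamma_2=\kappa_2=1$, $\gamma_4=1/3$ and $\kappa_4=3^{4/3}$.

\subsection{Relaxed Regression}

Most work counts the labels that are read, up to a constant or logarithmic factor. For $p=2$ the count is $\Theta(d/\epsilon)$ \cite{CP}. For $p>2$, Musco, Musco, Woodruff and Yasuda \cite{MMWY} obtained $\tilde O(d^{p/2}/\epsilon^p)$, and Woodruff and Yasuda \cite{WY} settled the count at $\tilde\Theta(d^{p/2}/\epsilon^{p-1})$. These results give no saving at $\epsilon=d/n$, and removing their logarithms would not help. Knowing that $\Theta(n)$ labels are needed does not distinguish $n/2$ from $n-1$.

\subsection{Tight Regression}

Gittens and Magdon-Ismail \cite{GM} proposed counting the labels that are saved. For $p=2$ they throw out a random set of rows and refit on the rest with no weights. They prove two results.
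\begin{enumerate}
\item[(a)] {\bf One row.} Throwing out row $i$ with probability proportional to its \emph{influence} $(1-\ell_i)^2/\ell_i$ gives $\epsilon=1/\mathcal Z$, where $\mathcal Z=\sum_i(1-\ell_i)^2/\ell_i\ge(n-d)^2/d$.
\item[(b)] {\bf Many rows.} One can throw out $k<n/d$ rows with $\epsilon=dk^2/(n-dk)^2$. So tight regression can save $\Omega(\sqrt n)$ labels when $n\ge d^2$.
\end{enumerate}
They ask whether $\Omega(n)$ labels can be saved, possibly by reweighting. Recent studies of row selection, such as \cite{Borodow,Rhee}, also concern the squared loss. We know of no earlier result on the number of labels that can be saved when $p>2$.

\medskip\noindent{\bf Lower Bounds.}
The known bounds, \cite{BDM,CP} for $p=2$ and \cite{CSS,MMWY,WY} for $p>2$, force a randomized algorithm to read some fraction of the labels. As stated, none excludes a saving of $cn$.

\subsection{Our results}

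The table gives the optimal saving for tight regression on the worst matrix, as a function of $n$ with $d$ fixed. Each entry is an algorithm together with a lower bound against all adaptive algorithms.
\begin{center}
\begin{tabular}{l|ccc}
&$p=2$&$2<p\le3$&$p>3$\\\hline
\rule{0pt}{13pt}in expectation&$\Theta(n)$&$\Theta(n^{1/(p-1)})$&$\Theta(n^{1/(p-1)})$\\
with probability $2/3$&$\Theta(n)$&$\Theta(n^{1/(p-1)})$&$\Theta(\sqrt n)$
\end{tabular}
\end{center}
Behind the table are three more precise results.

\emph{Every matrix.} For $n\ge Cd^{p/2}$ and $\epsilon\le1$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{eq:main}
\lfloor c\,\mathcal I\rfloor\le K_p(\X,\epsilon)\le\mathcal I,
\qquad\text{where}\quad\mathcal I=\sum_{i=1}^n\min\{1,\epsilon/\lambda_i\}.
\end{equation}
The worst case for tight regression is then
\begin{equation}\label{eq:worst}
\min_{\X}K_p(\X,d/n)=\Theta\Big(d\,\big(n/d^{p/2}\big)^{1/(p-1)}\Big),
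\end{equation}
with no logarithmic factors. The endpoint $p=2$ answers the question of \cite{GM} positively, using weights between 1 and 2. For every $p>2$ the answer is negative.

\emph{The exact constant.} Let $p>3$, and suppose the sensitivities are within a small power of $n$ of uniform. Theorem~\ref{thm:sharp} shows that the best oblivious algorithm for tight regression saves
\[
(1+o(1))\,\frac{d}{\kappa_p\,n}\sum_{i=1}^n\frac1{\lambda_i}
\]
labels. This is attained by throwing out rows in proportion to $1/\lambda_i$ and refitting with no weights. In this range, no inference rule improves on the plain refit used in \cite{GM}, even in the constant. For instance, the optimal oblivious saving for the $\ell_4$ center of $n$ numbers is $(1+o(1))(n/81)^{1/3}$.

\emph{Constant probability.} Theorem~\ref{thm:prob} shows that the rate $dk^2/n^2$ of \cite{GM} holds with constant probability for all $p\ge2$. For $p>2$ it is the optimal rate, in $n$, $d$ and $k$ together, for $k$ up to about $(n/d)^{(p-2)/(p-1)}$ when $n\ge\mathrm{poly}(d)$. For $p>3$ this range includes $k=\sqrt n$, and the optimal saving is $\Theta(\sqrt n)$ with constants that do not depend on $d$.

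\medskip\noindent{\bf Remainder of the paper.}
After a short discussion, Section~\ref{sec:one} bounds the cost of hiding a single label. Sections~\ref{sec:many}, \ref{sec:sharp} and~\ref{sec:prob} prove the three results in order.

\subsection{Discussion}

Two kinds of error compete. A missed outlier costs about $\lambda_i$ and is missed with probability about $k/n$. Missing many moderate residuals costs about $dk^2/n^2$. For fixed $d$ and uniform scores, these reach the budget at $k=n^{1/(p-1)}$ and at $k=\sqrt n$, which cross at $p=3$.

Several ingredients are borrowed. The single outlier and the nearly orthogonal sign vectors in Section~\ref{sec:one} are the standard hard instance for $p>2$ \cite{CSS,MMWY,WY}, and we only change the accounting. The swap in Lemma~\ref{lem:swap} is the replace-one stability argument of Bousquet and Elisseeff \cite{BE}. The thinning in Lemma~\ref{lem:core} is an $\ell_p$ relative of reverse iterative volume sampling \cite{DW} and of estimating leverage from a uniform sample \cite{CLMMPS}. The hard instances in Sections~\ref{sec:sharp} and~\ref{sec:prob} are, as far as we know, new.

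Some questions remain. We do not treat $p<2$. We do not find the exact constant for $p\le3$, or for adaptive algorithms. With constant probability and $2<p\le3$, our bounds match in $n$ but not in $d$.

\section{The Cost Of Hiding One Label}\label{sec:one}

An algorithm that sees only zeros cannot tell whether a hidden label is an outlier. This limits how often each label can be hidden.

\begin{lemma}\label{lem:spike}
Let $\pi_i$ be the probability that a $(1+\epsilon)$-approximation leaves label $i$ hidden when $\yy=\zero$. Then $\pi_i\le\epsilon/((p-1)\lambda_i)$. For $p=2$, $\pi_i\le\epsilon(1-\ell_i)/\ell_i$.
\end{lemma}
\begin{proof}
On $\yy=\zero$ we have $F_*=0$, so the output is $\zero$ almost surely. Run the algorithm with the same coins on $\yy=\ee_i$. With probability $\pi_i$ the two runs agree, and then the loss is 1. So \eqref{eq:approx} gives $\pi_i(1-F_*)\le\epsilon F_*$, where $F_*$ now refers to $\yy=\ee_i$. For $p=2$, $F_*=1-\ell_i$.

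In general, pick $\zz=\X\vv$ with $z_i=1$ and $\norm\zz_p^p=1/s_i=\lambda_i^{1-p}$. With $t=\lambda_i/(1+\lambda_i)$,
\[
F_*\le\norm{t\zz-\ee_i}_p^p\le(1-t)^p+t^p\lambda_i^{1-p}=(1+\lambda_i)^{1-p}\le\frac1{1+(p-1)\lambda_i}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\X$ and $\epsilon>0$, $K_p(\X,\epsilon)\le\mathcal I$. For every $n\ge d^{p/2}$, some $\X\in\R^{n\times d}$ has $K_p(\X,d/n)\le Cd\,(n/d^{p/2})^{1/(p-1)}$.
\end{theorem}
\begin{proof}
An algorithm that saves $k$ labels has $k\le\sum_i\pi_i$, which gives the first claim.

For the second, draw $2n$ independent uniform vectors $\xx_i\in\{\pm1\}^d$. By Khintchine's inequality, for each $i$,
\[
\E\sum_j|\xx_j\T\xx_i|^p\le d^p+2n(pd)^{p/2}\le3n(pd)^{p/2}.
\]
So in some outcome, $n$ of the vectors have this sum at most $6n(pd)^{p/2}$. Use them as the rows of $\X$, perturbed slightly if needed to get rank $d$. Testing with $\vv=\xx_i$ gives $s_i\ge(d/p)^{p/2}/(7n)$ for every $i$. Now apply the first claim.
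\end{proof}

\cmt For $p=2$, Lemma~\ref{lem:spike} shows that the one-row result of \cite{GM} is almost exactly optimal on every matrix. Saving one label requires $1\le\epsilon\sum_i(1-\ell_i)/\ell_i=\epsilon(\mathcal Z+n-d)$. Since $\mathcal Z\ge(n-d)^2/d$, every algorithm has $\epsilon\ge(1-d/n)/\mathcal Z$. Influence sampling attains $1/\mathcal Z$.

\section{Reducing Label Complexity By $\Theta(n^{1/(p-1)})$}\label{sec:many}

We now match Theorem~\ref{thm:lower} on every matrix. First we pick a \emph{core} $S$ of rows whose labels are always read. Then we split other rows into groups and throw out one row from each group.

For $S\subseteq[n]$ with $\X_S$ of rank $d$, define
\begin{equation}\label{eq:beta}
\beta_S(\xx)=\min\Big\{\norm\va_{p'}^{p'}:\va\in\R^S,\ \X_S\T\va=\xx\Big\}
=\max_{\vv\ne\zero}\Big(\frac{|\xx\T\vv|}{\norm{\X_S\vv}_p}\Big)^{p'}.
\end{equation}
The two forms agree by norm duality. Note that $\beta_{[n]}(\xx_i)=\lambda_i$, and that $\beta_S$ grows as $S$ shrinks. We use two scalar inequalities,
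\begin{align}
|\psi(a)-\psi(b)|&\ge2^{2-p}|a-b|^{p-1},\label{eq:mono}\\
|a+t|^{p'}&\le|a|^{p'}+p'\psi^{-1}(a)\,t+2|t|^{p'}.\label{eq:smooth}
\end{align}
For fixed $a-b$, the left side of \eqref{eq:mono} is smallest at $a=-b$, which proves it. It implies $|\psi^{-1}(a)-\psi^{-1}(b)|\le2|a-b|^{p'-1}$, and integrating gives \eqref{eq:smooth}.

The core is built by random thinning.
\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
Start with $S=[n]$ and repeat $n$ times: pick $j\in[n]$ uniformly, and remove $j$ from $S$ if $j\in S$ and $\beta_S(\xx_j)\le1/2$.
\end{minipage}}
\end{center}
Call row $i$ \emph{light} if $\lambda_i\le1/400$. Call it \emph{spare} if it is light, lies outside the final $S$, and has $\beta_S(\xx_i)\le200\lambda_i$.

\begin{lemma}\label{lem:core}
The final $\X_S$ has rank $d$, and each light row is spare with probability at least $1/3$.
\end{lemma}
\begin{proof}
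Suppose $j$ can be removed from the current $S$. By \eqref{eq:beta}, $|\xx_j\T\vv|^p\le\frac12\norm{\X_S\vv}_p^p$ for all $\vv$. So $\X_{S\setminus j}$ has rank $d$ and $\beta_{S\setminus j}(\xx_j)\le1$. Hence there is $\zz\in\R^S$ with $z_j=1$, $\X_S\T\zz=\zero$ and $\norm\zz_{p'}^{p'}\le2$.

Fix $\xx$ and let $\va$ attain $\beta_S(\xx)$. Optimality gives $\psi^{-1}(\va)\T\zz=0$. The vector $\va-a_j\zz$ represents $\xx$ without using row $j$, so \eqref{eq:smooth} gives
\[
\beta_{S\setminus j}(\xx)\le\beta_S(\xx)+4|a_j|^{p'}.
\]
Since $\sum_j|a_j|^{p'}=\beta_S(\xx)$, one step multiplies the expectation of $\beta_S(\xx)$ by at most $1+4/n$. At the end, $\E[\beta_S(\xx_i)]\le e^4\lambda_i$.

Let $i$ be light. With probability at least $1-1/e-e^4/200>1/3$, it is picked at least once and the final $\beta_S(\xx_i)$ is at most $200\lambda_i\le1/2$. In that event it was removed when first picked, because $\beta_S$ only grows.
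\end{proof}

Let $G_1,\ldots,G_k$ be disjoint groups of spare rows, and let $b_i=\beta_S(\xx_i)\le1/2$ for these rows. Take probabilities $q_i\le1/2$ that sum to 1 on each group and are 0 elsewhere. From each group $G_g$, independently throw out one row $J_g$ drawn from $q$. Put $f_i(\ww)=|\xx_i\T\ww-y_i|^p$ and $h_i=f_i/(1-q_i)$. The output $\ww$ is the minimizer of
\[
\hat F=\sum_{i\notin\{J_1,\ldots,J_k\}}h_i.
\]

\begin{lemma}\label{lem:swap}
Let $\Gamma=16p\,3^{p-1}$. If $q_ib_i\le\delta$ for all grouped rows, then $(1-\Gamma\delta)\,\E[F(\ww)]\le F_*$.
\end{lemma}
\begin{proof}
At any fixed point, $\hat F$ has mean $F$. So $\E[\hat F(\ww)]\le\E[\hat F(\ww_*)]=F_*$. Also,
\begin{equation}\label{eq:gap}
F(\ww)-\hat F(\ww)=\sum_{g=1}^k\Big(h_{J_g}(\ww)-\sum_{i\in G_g}q_ih_i(\ww)\Big).
\end{equation}
Fix $g$ and write $J=J_g$. Let $J'$ be an independent copy of $J$, and let $\ww'$ be the output when $J'$ replaces $J$. Exchanging $J$ and $J'$ shows that $\E[h_{J'}(\ww)]=\E[h_J(\ww')]$. So the $g$th term of \eqref{eq:gap} has mean $\E[h_J(\ww)-h_J(\ww')]$. Define $\alpha\ge0$ by
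\[
\alpha^p=\max\{b_Jf_J(\ww'),\ b_{J'}f_{J'}(\ww)\}.
\]
We claim that
\begin{equation}\label{eq:stab}
h_J(\ww)-h_J(\ww')\le8p\,3^{p-1}\alpha^p.
\end{equation}

This is clear if $J=J'$. Otherwise let $\Phi=\hat F-h_{J'}$, so that $\ww$ minimizes $\Phi+h_{J'}$ and $\ww'$ minimizes $\Phi+h_J$. Put $\vv=\ww-\ww'$ and $N=\norm{\X_S\vv}_p$. Every term of $\Phi$ is convex, and the core rows appear with weight 1. Using \eqref{eq:mono}, and then $1/(1-q_i)\le2$ and $|\xx_i\T\vv|\le b_i^{1/p'}N$,
\[
p\,2^{2-p}N^p\le\big(\nabla\Phi(\ww)-\nabla\Phi(\ww')\big)\T\vv
=\big(\nabla h_J(\ww')-\nabla h_{J'}(\ww)\big)\T\vv\le4p\,\alpha^{p-1}N.
\]
Hence $N\le2^{p'}\alpha\le4\alpha$. The residual of row $J$ at $\ww'$ has magnitude at most $b_J^{-1/p}\alpha$. Moving to $\ww$ changes it by at most $4b_J^{1/p'}\alpha\le2b_J^{-1/p}\alpha$. By the mean value theorem,
\[
h_J(\ww)-h_J(\ww')\le2p\,\big(3b_J^{-1/p}\alpha\big)^{p-1}\cdot4b_J^{1/p'}\alpha,
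\]
which is \eqref{eq:stab}.

By symmetry, and because $J'$ is independent of $\ww$,
\[
\E[\alpha^p]\le2\,\E[b_{J'}f_{J'}(\ww)]\le2\delta\sum_{i\in G_g}\E[f_i(\ww)].
\]
Summing over the groups gives $\E[F(\ww)]-F_*\le\Gamma\delta\,\E[F(\ww)]$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge2\cdot400^{p-1}d^{p/2}$ and $0<\epsilon\le1$. For every $\X$, an oblivious $(1+\epsilon)$-approximation saves $\lfloor c\,\mathcal I\rfloor$ labels. Consequently, \eqref{eq:worst} holds for $n\ge Cd^{p/2}$.
\end{theorem}
\begin{proof}
Set $\delta=\epsilon/(2\Gamma)$, $u_i=\min\{1/2,\delta/(200\lambda_i)\}$ and $U=\sum_iu_i\ge c\,\mathcal I$. Since $\sum_is_i\le d^{p/2}$, at least half the rows are light. They have the largest $u_i$, so they carry at least $U/2$. By Lemma~\ref{lem:core}, the spare rows carry at least $U/6$ on average. So they carry at least $U/12$ with probability at least $1/12$. Repeat the thinning until they do.

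Scan the spare rows, closing a group as soon as its $u_i$ sum to at least 1. Each group sums to less than $3/2$ and the leftover to less than 1, so there are at least $\lfloor U/18\rfloor$ groups. Normalize within each group to get $q_i\le u_i$. Then $q_ib_i\le\delta$, and Lemma~\ref{lem:swap} gives the ratio $1/(1-\epsilon/2)\le1+\epsilon$.

Finally, half the rows have $s_i\le2d^{p/2}/n$. At $\epsilon=d/n$ this gives $\mathcal I\ge\frac d2\,(n/(2d^{p/2}))^{1/(p-1)}$, which matches Theorem~\ref{thm:lower}.
\end{proof}

\cmt Each value of $\beta_S$ is one $\ell_p$ regression that involves no labels. The algorithm makes an expected $O(n)$ calls to a regression solver, which we treat as exact.

\section{The Exact Constant For $p>3$}\label{sec:sharp}

We now drop the weights. Let $\ww_A^-$ minimize $\sum_{i\notin A}f_i$. The remainder $B$ satisfies
\begin{equation}\label{eq:B}
B(a,t)\ge\gamma_p|t|^p,\qquad c|a|^{p-2}t^2\le B(a,t)\le C\big(|a|^{p-2}t^2+|t|^p\big),
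\end{equation}
and the minimum defining $\gamma_p$ is attained and positive. Indeed, $B(ta,t)=|t|^pB(a,1)$, and $B(a,1)$ is continuous, positive, and asymptotic to $\frac12p(p-1)|a|^{p-2}$ as $|a|\to\infty$. Bounds of this form are familiar from \cite{AKPS}.

Let $\rr=\X\ww_*-\yy$. Let $\tau_i$ be the leverage scores of the matrix with rows $|r_i|^{p/2-1}\xx_i\T$, so $\sum_i\tau_i\le d$. The next lemma takes the place of the leave-$A$-out identity in \cite{GM}.

\begin{lemma}\label{lem:leave}
For $p\ge2$ and $\eta>0$ there are $c_\eta,C_\eta>0$, depending only on $p$ and $\eta$, with the following property. If $\sum_{i\in A}s_i\le c_\eta$, then for every partition $A=A_1\cup A_2$,
\[
F(\ww_A^-)-F_*\le(1+\eta)\kappa_p\Big(\sum_{i\in A_1}\big(\lambda_i|r_i|^p\big)^{1/p'}\Big)^{p'}
+C_\eta\Big(\sum_{i\in A_2}\tau_i\Big)\Big(\sum_{i\in A_2}|r_i|^p\Big).
\]
\end{lemma}
\begin{proof}
Take $c_\eta<1$, so that the remaining rows have rank $d$. Put $\vv=\ww_A^--\ww_*$, $t_i=\xx_i\T\vv$, $N=\norm{\X\vv}_p$ and $Q=\sum_i|r_i|^{p-2}t_i^2$. Since $\nabla F(\ww_*)=\zero$, the excess loss is $D=\sum_iB(r_i,t_i)\ge cQ$.

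Now expand $F$ around $\ww_A^-$, where only the rows in $A$ contribute to the gradient. By \eqref{eq:B},
\[
D\le p\sum_{i\in A}\psi(r_i+t_i)\,t_i-\gamma_pN^p.
\]
Fix $0<\theta<1$. There is $C_\theta$ with $|r+t|^{p-1}\le(1+\theta)|r|^{p-1}+C_\theta|t|^{p-1}$. Also $\sum_{i\in A}|t_i|^p\le c_\eta N^p$. So, for small enough $c_\eta$,
\[
D\le p(1+\theta)\sum_{i\in A}|r_i|^{p-1}|t_i|-(1-\theta)\gamma_pN^p.
\]
Let $\alpha$ be the sum over $A_1$ in the statement, and $\Pi$ the product of the two sums over $A_2$. The rows in $A_1$ contribute at most $\alpha N$ to the sum above. Since $|r_i|^{p-2}t_i^2\le\tau_iQ$, Cauchy--Schwarz shows that the rows in $A_2$ contribute at most $\sqrt{\Pi Q}$. Using $p(1+\theta)\sqrt{\Pi Q}\le\theta D+C\Pi/\theta$ and maximizing over $N$,
\[
(1-\theta)D\le(1+\theta)^{p'}(1-\theta)^{-1/(p-1)}\kappa_p\,\alpha^{p'}+C\Pi/\theta.
\]
Choose $\theta$ small in terms of $\eta$.
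\end{proof}

Lemma~\ref{lem:spike} has the constant $p-1$ where Lemma~\ref{lem:leave} has $\kappa_p$. To close the gap, we put the outlier on a nonzero background. The background has negligible loss compared with the outlier, but it makes $F$ as flat as possible in the direction in which the outlier pulls.

\begin{lemma}\label{lem:flat}
For $p\ge2$ and $\eta>0$ there is $\lambda_0>0$, depending only on $p$ and $\eta$, with the following property. If $\max_j\lambda_j\le\lambda_0$, then every oblivious $(1+\epsilon)$-approximation hides each label $i$ with probability $\pi_i\le(1+\eta)\epsilon/(\kappa_p\lambda_i)$.
\end{lemma}
\begin{proof}
Fix $0<\theta\le1/2$ and write $\beta=\beta_{[n]}$. In this proof, $O(1)$ and $o(1)$ refer to $\max_j\lambda_j\to0$ and depend only on $p$ and $\theta$, while $C$ depends only on $p$. Choose $\zz=\X\vv$ with $\norm\zz_p=1$ and $z_i=\lambda_i^{1/p'}$. Choose $a_0$ and $t>0$ with $B(a_0,1)=\gamma_p$ and $pt-\gamma_pt^p=\kappa_p$.

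\emph{The background.} We construct $\rr\in\R^n$ such that
\begin{equation}\label{eq:background}
\X\T\psi(\rr)=\zero,\qquad\norm\rr_p=O(1),\qquad
\norm{\rr+t\zz}_p^p-\norm\rr_p^p\le\gamma_pt^p+C\theta^{1/(p-1)}+o(1).
\end{equation}
Let $\xi_j$ be independent, equal to $1-1/\theta$ with probability $\theta$ and to 1 otherwise. They have mean zero. Set $\tilde r_j=\psi^{-1}(\xi_j)\,a_0tz_j$, so $\norm{\tilde\rr}_p=O(1)$ always. The variable
\[
\Delta=\sum_jB(\tilde r_j,tz_j)-\gamma_pt^p
=t^p\sum_j|z_j|^p\Big(B\big(\psi^{-1}(\xi_j)a_0,1\big)-\gamma_p\Big)
\]
is nonnegative, and the terms with $\xi_j=1$ vanish. By \eqref{eq:B}, $\E[\Delta]\le C\theta\cdot\theta^{-(p-2)/(p-1)}=C\theta^{1/(p-1)}$.

For any $\xi$ of mean zero, applying \eqref{eq:smooth} to optimal representations of $\xx$ and $\xx'$ gives $\E[\beta(\xx+\xi\xx')]\le\beta(\xx)+2\E|\xi|^{p'}\beta(\xx')$. Apply this one term at a time to $\X\T\psi(\tilde\rr)=\sum_j\xi_j\psi(a_0tz_j)\xx_j$. Then
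\[
\E\big[\beta(\X\T\psi(\tilde\rr))\big]\le2\sum_j\E|\xi_j|^{p'}|a_0tz_j|^p\lambda_j=o(1).
\]
By Markov's inequality, some outcome has both this variable and $\Delta$ at most three times their means. Fix it. Let $\va$ attain $\beta(\X\T\psi(\tilde\rr))$, and put $\rr=\psi^{-1}(\psi(\tilde\rr)-\va)$. Then $\X\T\psi(\rr)=\zero$. Also $\norm\va_{p'}=o(1)$, and \eqref{eq:mono} gives $\norm{\rr-\tilde\rr}_p^p\le2^p\norm\va_{p'}^{p'}=o(1)$. Since $\psi(\tilde\rr)\T\zz=\va\T\zz=o(1)$,
\[
\norm{\rr+t\zz}_p^p-\norm\rr_p^p=\norm{\tilde\rr+t\zz}_p^p-\norm{\tilde\rr}_p^p+o(1)=\gamma_pt^p+\Delta+o(1).
\]
This proves \eqref{eq:background}.

\emph{Two inputs.} Let $\yy^0=-\rr$. Let $\yy^1$ agree with $\yy^0$, except that $y^1_i=M=\lambda_i^{-1/p}$. Call the losses $F^0$ and $F^1$. By \eqref{eq:background}, $F^0$ is minimized at $\zero$ and $F^0_*=O(1)$. Also $F^1_*\le F^1(\zero)=(1+o(1))/\lambda_i$. We have $M^{p-1}z_i=1$ and $M^{p-1}|\xx_i\T\ww|\le\norm{\X\ww}_p$. So, for $\norm{\X\ww}_p=O(1)$, expanding the $i$th term gives
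\begin{equation}\label{eq:compare}
F^1(\ww)-F^1(\zero)=F^0(\ww)-F^0(\zero)-pM^{p-1}\xx_i\T\ww+o(1).
\end{equation}
Taking $\ww=t\vv$ shows that $F^1_*\le F^1(\zero)-\kappa_p+C\theta^{1/(p-1)}+o(1)$.

We may assume $\pi_i>\epsilon/(\kappa_p\lambda_i)$. Let $\bar\ww$ be the mean output given that label $i$ is hidden. The algorithm is oblivious, so $\bar\ww$ is the same for both inputs. By \eqref{eq:approx} and Jensen's inequality,
\[
\pi_i\big(F^m(\bar\ww)-F^m_*\big)\le\epsilon F^m_*\qquad(m=0,1).
\]
The case $m=0$ gives $\gamma_p\norm{\X\bar\ww}_p^p\le F^0(\bar\ww)-F^0_*\le\kappa_p\lambda_iF^0_*=o(1)$. So $F^1(\bar\ww)=F^1(\zero)+o(1)$ by \eqref{eq:compare}. The case $m=1$ now gives
\[
\pi_i\big(\kappa_p-C\theta^{1/(p-1)}-o(1)\big)\le(1+o(1))\,\epsilon/\lambda_i.
\]
Choose $\theta$ small, and then $\lambda_0$ small.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $p>3$ and let $\chi=(p-3)/(5p-5)$. Suppose $d\le n^\chi$ and $n^{-1-\chi}\le s_i\le n^{-1+\chi}$ for all $i$. As $n\to\infty$, the largest number of labels that an oblivious $(1+d/n)$-approximation can save is
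\[
(1+o(1))\,\frac d{\kappa_p\,n}\sum_{i=1}^n\frac1{\lambda_i}.
\]
An unweighted refit attains this asymptotic saving.
\end{theorem}
\begin{proof}
Summing Lemma~\ref{lem:flat} over $i$ shows that no more can be saved.

For the algorithm, fix $0<\eta<1$. Set $u_i=(1-\eta)d/(\kappa_pn\lambda_i)$ and $u=\max_iu_i$. The hypotheses give $\sum_iu_i\to\infty$ and
\[
u\le n^{2\chi+1/(p-1)-1}=o(n^{-1/2}).
\]
Group all the rows greedily as in Theorem~\ref{thm:upper}, and form $A$ by drawing one row from each group. Each group sums to less than $1+u$, so $|A|=(1-o(1))\sum_iu_i$. Also $\Prob[i\in A]\le u_i$, and $\Prob[i,j\in A]\le u_iu_j$ for $i\ne j$. Since $\sum_{i\in A}s_i\le un^\chi\to0$, Lemma~\ref{lem:leave} applies.

At most $\sqrt n$ rows have $|r_i|^p>F_*/\sqrt n$. Let $A_1$ consist of those that lie in $A$. By H\"older's inequality and $p'\le2$,
\[
\E\Big(\sum_{i\in A_1}(\lambda_i|r_i|^p)^{1/p'}\Big)^{p'}
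\le\E\Big[|A_1|\sum_{i\in A_1}\lambda_i|r_i|^p\Big]
\le(1+u\sqrt n)\frac{(1-\eta)d}{\kappa_pn}F_*.
\]
For $A_2=A\setminus A_1$, separating the diagonal terms gives
\[
\E\Big[\sum_{i,j\in A_2}\tau_i|r_j|^p\Big]\le\Big(u^2+\frac u{\sqrt n}\Big)dF_*=o(d/n)\,F_*.
\]
So the expected excess loss is at most $(1-\eta^2+o(1))(d/n)F_*$, uniformly in $\yy$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\cmt By Legendre duality, $\kappa_p/(p-1)$ is the best constant in the von Bahr--Esseen martingale inequality with exponent $p'$. Pinelis \cite{Pinelis} computed that constant and showed that it lies in $[1,2]$. With Lemma~\ref{lem:spike}, this means that adaptivity gains at most a factor $2+o(1)$ in Theorem~\ref{thm:sharp}.

\section{Constant Probability And The $\sqrt n$ Barrier}\label{sec:prob}

The lower bounds so far rest on a rare event, that one particular label is missed. An algorithm that may fail with constant probability can ignore this event. We now find how much it gains.

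\begin{theorem}\label{thm:prob}
Let $p\ge2$ and $L=\ln(ed)$.
\begin{enumerate}
\item[(i)] Let $0<\delta<1$ and $k\le c\delta n/d^{p/2}$, and let $A$ be a uniformly random set of $k$ rows. For every $\X$ and $\yy$, with probability at least $1-\delta$,
\[
F(\ww_A^-)\le\Big(1+\frac{Cdk^2}{\delta^2n^2}\Big)F_*.
\]
\item[(ii)] For every $n\ge d$ there is an $\X$ with the following property. For every algorithm that saves $k\ge1$ labels, adaptive or not, there is a $\yy$ on which, with probability at least $0.4$,
\[
F(\ww)>\Big(1+c\min\Big\{\frac{dk^2}{n^2},\ \frac k{nL}\Big(\frac dn\Big)^{1/(p-1)}\Big\}\Big)F_*.
\]
\end{enumerate}
\end{theorem}

For (ii) we plant about $n/k$ outliers, so that one is likely to be missed. We also make their signs nearly cancel. This keeps the optimum near $\zero$, where the loss has little curvature.

\begin{proof}
(i) By Markov's inequality, with probability at least $1-\delta$, the sums of $s_i$, $\tau_i$ and $|r_i|^p$ over $A$ are all at most $3k/(\delta n)$ times their sums over $[n]$. Apply Lemma~\ref{lem:leave} with $\eta=1$ and $A_1=\emptyset$.

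(ii) Split the rows into $d$ blocks whose sizes differ by at most one. Every row in block $j$ is $\ee_j\T$. For $\yy\in\{-1,0,1\}^n$, let $T_j$ be the sum of the labels in block $j$, and let $m_j$ be the number that are nonzero. Draw $\yy$ with probability proportional to
\[
\prod_{j=1}^d\mu^{m_j}e^{-|T_j|/10},\qquad\mu=20/k.
\]
By averaging over its coins, it suffices to treat a deterministic algorithm on this random input.

\emph{Typical inputs.} Fix a set $I$ of rows, and let $P_m$ be the probability that exactly $m$ of their labels are nonzero. Changing a zero label to $\pm1$ multiplies the probability of $\yy$ by at most $\mu e^{0.1}$. Counting such changes gives $(m+1)P_{m+1}\le2|I|\mu e^{0.1}P_m$. Hence $P_{m+1}\le P_m/2$ once $m\ge5\mu|I|$.

Given the support of $\yy$, the law of $T_j$ is that of a sum of random signs, reweighted by $e^{-|T_j|/10}$. Comparing with the central value gives $\Prob[T_j=t]\le e^{-(|t|-1)/10}$. By a union bound, with probability at least $0.99$,
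\begin{equation}\label{eq:typical}
\sum_jm_j\le\frac{Cn}k,\qquad\text{and for all $j$,}\quad m_j\le C\Big(\frac n{kd}+L\Big),\quad|T_j|\le CL.
\end{equation}
Call such an input \emph{typical}.

\emph{One sign matters.} Let $\yy$ be typical, and let $\tilde\yy$ be obtained by flipping one nonzero label, in block $j$. Then $\tilde\yy$ satisfies \eqref{eq:typical} with a larger $C$. Let $b$ be the size of block $j$. Let $G(w)$ and $\tilde G(w)$ be its losses on the two inputs, as functions of $w=w_j$. By \eqref{eq:mono},
\begin{equation}\label{eq:slopes}
|G'(w)-\tilde G'(w)|=p\big(\psi(w+1)-\psi(w-1)\big)\ge2p.
\end{equation}
Also $|G'(0)|=p|T_j|$ and $|G'(w)-G'(0)|\ge p\,2^{2-p}b|w|^{p-1}$, and likewise for $\tilde G$. So both minimizers lie in $[-\rho,\rho]$, where $\rho=C(L/b)^{1/(p-1)}$. On this interval, both second derivatives are at most
\[
C\big(m_j+b\rho^{p-2}\big)\le H:=C\Big(\frac n{kd}+L\Big(\frac nd\Big)^{1/(p-1)}\Big).
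\]
Take any $w$. Projecting it onto $[-\rho,\rho]$ increases neither loss. By \eqref{eq:slopes}, one of the two losses has slope at least $p$ in magnitude there, and so exceeds its minimum by at least $p^2/(2H)$. The blocks are separate problems, and $F_*\le F(\zero)\le Cn/k$ for both inputs. Thus every output has $F(\ww)-F_*>ckF_*/(nH)$ on at least one of $\yy,\tilde\yy$. This is the inequality in (ii). Call it \emph{failure}.

\emph{Pairing the inputs.} The transcripts of the algorithm partition $\{-1,0,1\}^n$ into cells. In each cell, the labels read and the output are fixed, and at least $k$ hidden labels vary freely. Consider the input in a cell whose hidden labels are all zero. The cell contains at least $2k$ inputs with one hidden nonzero label, and each is at least $\mu e^{-0.1}$ times as likely. So all hidden labels are zero with probability at most $1/(1+40e^{-0.1})<0.03$.

Pair the other inputs by flipping the first hidden nonzero label. Paired inputs share a cell, and their probabilities are within a factor $e^{0.2}$. If a pair has a typical member, the algorithm fails on at least one member. So it succeeds on at most a fraction $e^{0.2}/(1+e^{0.2})<0.55$ of that pair's probability. Pairs with no typical member have total probability at most $0.01$. The success probability is therefore less than $0.03+0.55+0.01<0.6$.
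\end{proof}

We can now complete the table. By (ii), an algorithm that achieves $1+d/n$ with probability $2/3$ on this matrix saves
\[
k\le C\Big(\sqrt n+Ld\,(n/d)^{1/(p-1)}\Big)\le C\big(\sqrt n+d\,n^{1/(p-1)}\big)
\]
labels. Let $p>3$ and $n\ge C\max\{d^p,d^{2(p-1)/(p-3)}\}$. Then this bound is $O(\sqrt n)$, and (i) saves $\Omega(\sqrt n)$ labels on every matrix. For $2\le p\le3$ and fixed $d$, the bound is $O(n^{1/(p-1)})$. It is matched by Theorem~\ref{thm:upper} with $\epsilon=d/(3n)$ and Markov's inequality.

\cmt The minimum in (ii) is $dk^2/n^2$ when $k\le(n/d)^{(p-2)/(p-1)}/L$. If also $k\le cn/d^{p/2}$, then (i) and (ii) match. In that range, the rate proved in \cite{GM} for one least squares algorithm is the minimax rate of $\ell_p$ regression, at success probability $2/3$, over all algorithms.

\end{document}
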